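# The Minimax Regret of Sleeping Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sleeping Reinforcement Learning, the agent learns just before each decision which random subset of the $A$ actions it may play. For independent availability, Drago, Mussi and Metelli (2025) bounded the regret by $\widetilde{\mathcal O}(H\sqrt{SAT}+H^6S^3A2^A)$, where $H$ is the horizon, $S$ the number of states and $T$ the number of decisions. We determine how the minimax regret depends on how often each action is available. Suppose that action $a$ is available with probability at most $p_a$, and that three actions are unconstrained. Then the minimax regret for large $T$ is $\Theta(H\sqrt{SA_pT})$, for an explicit effective number of actions $A_p\in[1,A]$. The constants are universal and there is no logarithmic factor. At every $T$, our upper and lower bounds agree within a factor $\mathcal O(\log^2T)$. The same algorithm handles Markovian availability that remembers one of $M$ classes of the previous action set, at a cost of $\sqrt M$, which is also optimal. In particular, the unrestricted Markovian model has minimax regret $\Theta(H\sqrt{SA2^AT})$, which closes an exponential gap.

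## 1. Introduction

Reinforcement Learning (RL) agents often cannot use all of their actions: a road is closed, an item is out of stock, or a safety filter rejects a command. Drago et al. (2025) model such situations as *Sleeping Markov Decision Processes* (SleMDPs). Their main algorithmic result, Theorem 5.2, concerns action sets that are drawn independently and revealed stage by stage. It bounds the regret, with probability $1-\delta$, by

$$512\,H\sqrt{SATL'G'}+498^2\,H^6S^3A2^A(L')^2G', \tag{1}$$

where $L'=\log(80HS^2A2^AT/\delta)$ and $G'=\log(HSAT)$.

**Motivation.** Bound (1) has an exponential second term and extra logarithms in the first. Even the cleaner rate $\widetilde{\mathcal O}(\min\{T,H\sqrt{SAT}\})$, pursued by Chen & Zhang (2026), charges the same price for every action, however seldom it is available. Its optimality rests on instances in which no action ever sleeps. Moreover, once independence is dropped, the upper and lower bounds of Drago et al. differ by a factor $2^{A/4}$. We ask for the exact price of an action that sleeps, and of an availability process that has memory.

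**Original Contributions.**

- In Section 2, we describe an availability process by its *rates* $p$ and its *memory* $M$, and define an explicit quantity $\Psi_{M,p}(T)$.
- In Section 3, we treat the independent case. We prove the lower bound $\Omega(\Psi_{1,p})$ for every $T$ (Theorem 3.1). We then give an efficient algorithm whose expected regret has leading term $\mathcal O(\Psi_{1,p})$ (Theorem 3.2). This improves both terms of (1), and its leading term can be smaller than $H\sqrt{SAT}$ by a factor of order $\sqrt A$. Not knowing the rates costs at most a factor $\sqrt{\log(eA)}$ in the leading term (Corollary 3.3).
- In Section 4, we remove the independence assumption (Theorem 4.1) and prove matching lower bounds for every memory size (Theorem 4.2).

Appendix A discusses related works and the origin of the techniques. Appendices B and C contain the full proofs.

## 2. The Sleeping MDPs Setting

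**Notation.** We write $[\![n]\!]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The letter $c$ denotes a positive universal constant that may change between occurrences. The symbols $\mathcal O,\Omega,\Theta$ hide only such constants.

**Sleeping Markov Decision Processes.** A SleMDP $(\mathcal S,\mathcal A,C,P,R,H,\bar s)$ has $S$ states, $A$ actions, known rewards $R_h(s,a)\in[0,1]$, unknown transitions $P_h(\cdot|s,a)$ and an unknown availability model $C$. There are $K$ episodes of $H$ stages, each starting at $\bar s$. The number $K$ is known, and $T=KH$.

We work with *per-stage disclosure*. At each stage the agent sees the state and a nonempty set $\mathcal B\subseteq\mathcal A$, and plays an action in $\mathcal B$. A policy maps $(h,s,\mathcal B)$ to a distribution on $\mathcal B$. An algorithm $\mathfrak A$ that plays policies $\pi_1,\dots,\pi_K$ has regret

$$R_{PS}(\mathfrak A,T)=\sum_{k=1}^K\big(V_1^*(\bar s)-V_1^{\pi_k}(\bar s)\big),$$

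where the values are averaged over the first available set.

**Action Availability Models.** In the *Markovian* model, the set at stage $h$ has law $C_h(\cdot|s',s,a,\mathcal B)$. Here $s'$ is the current state, and $(s,a,\mathcal B)$ are the previous state, action and set. At the first stage the law is $C_1(\cdot|\bar s)$. In the *independent* model, the law depends only on $(h,s')$. Both models allow arbitrary correlations among the actions within a set.

**Definition 2.1** (Memory). *A Markovian SleMDP has memory $M$ if, for a known map $\phi$ from subsets of $\mathcal A$ to $[\![M]\!]$, the law $C_h(\cdot|s',s,a,\mathcal B)$ depends on $\mathcal B$ only through $\phi(\mathcal B)$.*

Independent SleMDPs have memory $1$, and all Markovian SleMDPs have memory $2^A$. Memory $1$ is weaker than independence, since it allows the last action played to affect the next set.

**Definition 2.2** (Rates). *A SleMDP has rates $p\in(0,1]^{\mathcal A}$ if, under each of the laws $C_h(\cdot|\cdots)$, every action $a$ is available with probability at most $p_a$.*

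Every SleMDP has rates $p\equiv1$. Since available sets are nonempty, $\sum_ap_a\ge1$.

**Effective Number of Actions.** Let $\tau\in[1/A,1]$ be the smallest number for which the weights

$$q_a:=\min\{Hp_a,\tau\}$$

sum to one. Define

$$A_p:=\Big(\sum_a\sqrt{q_a}\Big)^2,\qquad w_a:=\frac{q_aK}{HSM},\qquad \Psi_{M,p}(T):=H^2SM\sum_a\min\{w_a,\sqrt{w_a}\},$$

and let $A^+:=|\{a:w_a\ge1\}|$. These definitions give

$$H^2SMA^+\le\Psi_{M,p}(T)\le\min\big\{T,\,H\sqrt{SMA_pT}\big\}. \tag{2}$$

We have $\Psi_{M,p}(T)=H\sqrt{SMA_pT}$ once all $w_a\ge1$. For $p\equiv1$, we have $A_p=A$ and $\Psi_{M,p}(T)=\min\{T,H\sqrt{SAMT}\}$.

**Example 1.** Let $\mathcal A=[\![A]\!]$, $M=1$ and $p_a=\min\{1,(3/a)^3\}$. Then $A_p\le H(\sum_a\sqrt{p_a})^2=\mathcal O(H)$ and $A^+\le3(T/HS)^{1/3}$. Theorem 3.2 below therefore gives a regret bound that does not depend on $A$ at all.

## 3. Per-stage Disclosure: Independent Case

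In this section $M=1$. We keep $M$ in the definitions because Section 4 uses the same algorithm.

**Nodes, Menus, and Value Functions.** A *node* is a tuple $x=(h,s,\mu,a)$ with $\mu\in[\![M]\!]$. It has normalized reward $r(x)=R_h(s,a)/H$ and budget $w_x=w_a$. Observing $(s,\mathcal B)$ at stage $h$ amounts to observing the *menu*

$$\omega=\{(h,s,\phi(\mathcal B),a):a\in\mathcal B\},$$

and playing an action amounts to selecting a node of $\omega$. The menu after stage $H$ is $\emptyset$.

By Definition 2.1, the law of the next menu given the history depends only on the selected node $x$. We call this law $P_x$, and write $P_xf$ and $\mathrm{Var}_xf$ for the mean and variance of a function $f$ under it. For nodes that lie in no menu, $P_x$ is an arbitrary law on next-stage menus. The first menu has law $P_0$. By backward induction, the optimal values divided by $H$ satisfy

$$Q^*(x)=r(x)+P_xV^*,\qquad V^*(\omega)=\max_{x\in\omega}Q^*(x),\qquad V^*(\emptyset)=0.$$

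**Lower Bound.** We first show that $\Psi_{1,p}$ cannot be beaten.

**Theorem 3.1** (Lower Bound – Independent). *Let $H\ge4$ and $S\ge3$, and let $p_a=1$ for at least three actions. For every $K\ge1$ and every algorithm $\mathfrak A$, some independent SleMDP with rates $p$ satisfies*

$$\mathbb E[R_{PS}(\mathfrak A,T)]\ge c\,\Psi_{1,p}(T).$$

*Proof Sketch.* The agent is forced to wait until a random pair of actions wakes up. It then makes one choice that decides the return of the episode. This creates a separate two-armed bandit for each $(h,s,a)$, played about $w_a$ times. Appendix B gives the proof. $\square$

**Algorithm.** Our algorithm, `S-MOSSVI`, averages value estimates over observed menus and gives each action an exploration budget suited to its rate. For $\delta\in(0,1]$, set

$$\ell=\log(e/\delta),\qquad L=\log(eT/\delta),\qquad\kappa=2^{17}L,\qquad\psi_x(z)=\sqrt{z\big(\ell+\log(1+w_x/z)\big)}.$$

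For a node with $w_x\ge1$, *batch* $\beta=(x,j)$, $j\ge0$, consists of the $m=2^j$ menus $\omega_1,\dots,\omega_m$ that follow the visits to $x$ numbered $2^j,\dots,2^{j+1}-1$. Nodes with $w_x<1$ have no batches. Define

$$\widehat P_\beta f=\frac1m\sum_{i=1}^mf(\omega_i),\qquad\widehat Z_\beta(f)=\sum_{i=1}^m\big(f(\omega_i)-\widehat P_\beta f\big)^2,$$

$$\mathcal T_\beta f=\widehat P_\beta f+\frac{4\psi_x(\widehat Z_\beta(f)+\kappa)+\kappa}{m}.$$

---
**Algorithm 1:** `S-MOSSVI`. **Input:** $K,\delta,\phi,p$.

For $k=1,\dots,K$:

1. Call the last completed batch of each node its *active* batch. Set $V_k(\emptyset)=0$.
2. For $h=H,\dots,1$ and each node $x$ of stage $h$, set $Q_k(x)=\min\{1,\,r(x)+\mathcal T_\beta V_k\}$ if $x$ has an active batch $\beta$, and $Q_k(x)=1$ otherwise. On menus of stage $h$, let $V_k(\omega)=\max_{x\in\omega}Q_k(x)$.
3. Play the episode, selecting a maximizer of $Q_k$ in each menu, with ties broken in a fixed order. Store the observed menus.
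---

Only visited nodes and stored menus require computation, so an episode takes $\mathcal O(AT)$ arithmetic operations and table look-ups.

**Theorem 3.2** (Upper Bound – Independent). *On every independent SleMDP with rates $p$, for all $K\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$R_{PS}(\texttt{S-MOSSVI},T)\le c\,\Psi_{1,p}(T)\sqrt{\log(e/\delta)}+c\,H^2SA^+\log(eT)\log(eT/\delta).$$

*With input $\delta=1$,*

$$\mathbb E[R_{PS}(\texttt{S-MOSSVI},T)]\le c\,\Psi_{1,p}(T)+c\,H^2SA^+\log^2(eT).$$

*Proof Sketch.* The bonus is too small to guarantee optimism. We instead construct one random function $\underline V$ that lies below every $V_k$ and whose values at a stage are independent of the samples of earlier stages. Its expected deficit is a sum of variances along the optimal policy, weighted by $w_x^{-1/2}$. Large weights occur only at seldom available actions, which no policy can use often. For the overestimation, we split $V_k=V^*+(V_k-V^*)$. The first part gives the leading term. The second needs a union bound over update times only, so the number of possible menus never appears. Appendix C gives the proof. $\square$

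With input $p\equiv1$, the algorithm needs no knowledge about availability, and (1) improves to

$$c\,H\sqrt{SAT\log(e/\delta)}+c\,H^2SA\log(eT)\log(eT/\delta).$$

Most of the further gain from small rates is also available without knowing them.

**Corollary 3.3** (Unknown Rates). *Run `S-MOSSVI` with all input rates equal to $1$ and $\delta=1/A$. For every $p$ and every independent SleMDP with rates $p$,*

$$\mathbb E[R_{PS}(\texttt{S-MOSSVI},T)]\le c\,\Psi_{1,p}(T)\sqrt{\log(eA)}+c\,H^2SA\log^2(eT).$$

## 4. Per-stage Disclosure: Markovian Case

**Algorithm.** The analysis uses only that the law of the next menu is determined by the selected node. Algorithm 1 therefore applies unchanged.

**Theorem 4.1** (Upper Bound – Markovian). *On every SleMDP with memory $M$ and rates $p$, for all $K\ge1$ and $\delta\in(0,1]$, the regret of `S-MOSSVI` is at most*

$$c\,\Psi_{M,p}(T)\sqrt{\log(e/\delta)}+c\,H^2SMA^+\log(eT)\log(eT/\delta),$$

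*both in expectation and with probability at least $1-\delta$.*

**Lower Bound.** The dependence on the memory is optimal.

**Theorem 4.2** (Lower Bound – Markovian). *Let $H\ge4$, $S\ge3$, $A\ge3$ and $M\in[\![2^A]\!]$. Suppose that either (i) $p_a=1$ for at least $2\lfloor\log_2M\rfloor+3$ actions, or (ii) $p\equiv1$. There is a map $\phi$ such that, for every $K\ge1$ and every algorithm $\mathfrak A$, some SleMDP with memory $M$ under $\phi$ and rates $p$ satisfies*

$$\mathbb E[R_{PS}(\mathfrak A,T)]\ge c\,\Psi_{M,p}(T).$$

*In particular, the unrestricted Markovian model has minimax regret $\Omega(\min\{T,H\sqrt{SA2^AT}\})$.*

*Proof Sketch.* The environment draws a random action set, and each set defines its own bandit. The outcome of the agent's choice is delivered through the next available set. Appendix B gives the proof. $\square$

Drago et al. (2025, Theorem 4.2) obtain $\Omega(H\sqrt{SAT2^{A/2}})$ for $H=\Omega(A)$, by letting the agent walk to the middle layer of a lattice of sets. Much of that loss comes from estimating $\binom A{A/2}$ by $2^{A/2}$. Drawing the set at random uses a constant fraction of all $2^A$ sets, and it also removes the condition linking $H$ to $A$.

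## 5. Discussion and Conclusions

Table 1 collects the results. By (2), the upper and lower bounds on the expected regret differ by $\mathcal O(\log^2(eT))$ for every $T$. They differ by a universal constant as soon as $\min_aw_a\ge\log^4(eT)$.

| Availability | Drago et al. (2025) | Minimax regret | Sufficient condition |
|---|---|---|---|
| Independent | $\widetilde{\mathcal O}(H\sqrt{SAT})$ for $T\gtrsim H^{10}S^5A^42^{2A}$ | $\Theta(H\sqrt{SAT})$ | $T\ge H^2SA\log^4(eT)$ |
| Independent, rates $p$ | as above | $\Theta(H\sqrt{SA_pT})$ | $T\ge H^2S\log^4(eT)/\min_aq_a$ |
| Memory $M$, rates $p$ | not studied | $\Theta(H\sqrt{SMA_pT})$ | $T\ge H^2SM\log^4(eT)/\min_aq_a$ |
| Markovian | $\Omega(H\sqrt{SAT2^{A/2}})$, $\widetilde{\mathcal O}(H\sqrt{SAT2^A})$ | $\Theta(H\sqrt{SA2^AT})$ | $T\ge H^2SA2^A\log^4(eT)$ |

*Table 1. Expected regret under per-stage disclosure. The lower bounds use the hypotheses of Theorems 3.1 and 4.2.*

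The formula $q_a=\min\{Hp_a,\tau\}$ shows that an action becomes cheap only when its expected number of appearances in a whole episode is small. The factor $H$ arises because a single decision can determine the entire return.

**Future Works.** We do not remove the logarithms below the thresholds of Table 1, nor the factor $\sqrt{\log(eA)}$ in Corollary 3.3. Our lower bounds take the worst joint law with the given rates, and a characterization for each fixed law remains open. The constants have not been optimized.

## A. Related Works

**Varying Action Sets.** Regret for sleeping bandits goes back to Kleinberg et al. (2010). Boutilier et al. (2018) showed that MDPs with stochastic action sets can be solved with action values that do not depend on the available set. Our nodes extend that representation. The closest works are Drago et al. (2025) and Chen & Zhang (2026). The latter revisit sleeping RL under the name of contextual action-set RL, aiming at the rate $\widetilde{\mathcal O}(\min\{T,H\sqrt{SAT}\})$. We claim no novelty for that rate up to logarithms. Our contribution is the exact dependence on the rates and the memory, with matching lower bounds. Guarantees that do not scale with the number of possible observations also appear for lookahead information (Merlis, 2024) and, with a generative model, for exogenous contexts (Pla et al., 2026).

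**Minimax Regret Bounds for RL.** Splitting off $V^*$ and summing variances along trajectories follow Azar et al. (2017). Monotone optimistic updates are due to Zhang et al. (2021). Doubling batches and the union bound over update schedules are due to Zhang et al. (2024), and Lemma C.8 is a version of their argument.

Bonuses with a shrinking logarithm originate with MOSS (Audibert & Bubeck, 2009), and Lattimore (2015) tuned them arm by arm. Zamir et al. (2026) introduced a variance-aware MOSS bonus for MDPs, with an occupancy-weighted control of under-optimism. They proved the expected regret bound $\mathcal O(H\sqrt{SAT}+H^3S^2A\log^2K)$, and our bonus is of the same type. Applying their theorem to a SleMDP by state augmentation replaces $S$ with $S2^A$. This gives the right leading term in the unrestricted Markovian model, but it stays exponential in the independent one.

**Lower Bounds.** Our instances borrow waiting states from Domingues et al. (2021), and the delivery of an outcome through a singleton action set from Drago et al. (2025). The testing argument is that of Auer et al. (2002).

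## B. Omitted Proofs of the Lower Bounds

### B.1. Construction of the Instances

Let $H_0=\lfloor H/2\rfloor$. The states are $s_g$, $s_b$ and $S-2$ waiting states, one of which is $\bar s$. The reward is $1$ in $s_g$ at stages $h\ge H_0+2$, and $0$ otherwise. Reaching $s_g$ by stage $H_0+2$ is thus worth $H-H_0-1\ge H/4$.

One action, $a_{\rm wait}$, leads from a waiting state to a uniformly random waiting state, and leaves $s_g$ and $s_b$ unchanged. Every other action is either *neutral* or *risky*, and $a_0$ is a distinguished neutral action.

Fix a family $\mathcal F$ of action sets, with positive weights $\alpha_{\mathcal B}$ of sum at most one. Each $\mathcal B\in\mathcal F$ contains $a_0$, excludes $a_{\rm wait}$, and has $\nu_{\mathcal B}\ge1$ risky actions. In a waiting state at a stage $2\le h\le H_0$, the available set is $\mathcal B$ with probability $\alpha_{\mathcal B}/H$. In all cases not otherwise specified, it is $\{a_{\rm wait}\}$.

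Call such a triple $\gamma=(h,s,\mathcal B)$ a *context*. An action played in a context starts a Bernoulli trial, in one of two ways.

- **Direct.** The next state is $s_g$ on success and $s_b$ on failure.
- **Signalled.** The next state is $s_b$. The next available set is $\{a_0\}$ on success and $\{a_{\rm wait}\}$ on failure. Playing $a_0$ in $s_b$ leads to $s_g$.

Number the risky actions of $\mathcal B$ from $1$ to $\nu_{\mathcal B}$. Each context has a hidden parameter $\theta_\gamma\in\{0,\dots,\nu_{\mathcal B}\}$. Neutral actions succeed with probability $1/2$. Risky action $i$ succeeds with probability $1/2+\varepsilon_\gamma$ if $\theta_\gamma=i$, and $1/2-\varepsilon_\gamma$ otherwise.

The direct version is an independent SleMDP if each risky action lies in at most one member of $\mathcal F$. The signalled version has memory map $\phi$ if the pair $(\phi(\mathcal B),a)$ determines $\mathcal B$ whenever $\mathcal B\in\mathcal F$ and $a\in\mathcal B$ is risky.

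### B.2. Analysis

**Lemma B.1.** *There are gaps $(\varepsilon_\gamma)$ such that, in either version, every algorithm satisfies, for some $\theta$,*

$$\mathbb E[R_{PS}]\ge c\,H^2S\sum_{\mathcal B\in\mathcal F}\min\Big\{\frac{\alpha_{\mathcal B}K}{HS},\sqrt{\frac{\nu_{\mathcal B}\alpha_{\mathcal B}K}{HS}}\Big\}.$$

*Proof.* An episode meets at most one context. The probability $\rho_\gamma$ of meeting $\gamma$ depends neither on the policy nor on $\theta$. Since $(1-1/H)^{h-2}\ge1/2$, we have $\rho_\gamma\ge\alpha_{\mathcal B}/(2HS)$. Set

$$\varepsilon_\gamma=\tfrac16\min\big\{1,\sqrt{\nu_{\mathcal B}/(K\rho_\gamma)}\big\}.$$

Draw the $\theta_\gamma$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[\![\nu_{\mathcal B}]\!]$.

Fix $\gamma$, condition on the other parameters, and drop subscripts. Let $y_i$ be the average over $k$ of the probability that $\pi_k$ assigns to risky action $i$ in $\gamma$, and let $y_0=1-\sum_{i\ge1}y_i$. Write $\mathbb E_i$ for expectation when $\theta_\gamma=i$. In that case $\gamma$ contributes at least $(H/4)K\rho\varepsilon\,\mathbb E_i[1-y_i]$ to the expected regret.

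The Kullback–Leibler divergence between Bernoulli laws with means $1/2-\varepsilon$ and $1/2+\varepsilon$ is at most $16\varepsilon^2$. By the chain rule, the divergence between the laws of the history under $\theta_\gamma=0$ and $\theta_\gamma=i\ge1$ is at most $16\varepsilon^2K\rho\,\mathbb E_0y_i$. Pinsker's and Jensen's inequalities give

$$\frac1\nu\sum_{i=1}^\nu\mathbb E_iy_i\le\frac{1-\mathbb E_0y_0}{\nu}+\sqrt{\frac{8\varepsilon^2K\rho}{\nu}}\le(1-\mathbb E_0y_0)+\frac12 .$$

Hence the prior average of $\mathbb E_i[1-y_i]$ is at least $1/4$, and $\gamma$ contributes at least $\frac H{96}\min\{K\rho,\sqrt{\nu K\rho}\}$ on average. Each $\mathcal B$ occurs in $(H_0-1)(S-2)\ge HS/15$ contexts. Summing over contexts proves the bound on average over $\theta$, hence for some $\theta$. $\square$

*Proof of Theorem 3.1 and Theorem 4.2(i).* Let $d=\lfloor\log_2M\rfloor$. Among the actions of rate $1$, choose $a_{\rm wait}$, $a_0$ and a set $\mathcal D$ of $d$ further neutral actions. All other actions are risky. Let $\phi(\mathcal B)$ encode $\mathcal B\cap\mathcal D$.

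Let $\mathcal F$ consist of the sets $\{a_0,a\}\cup\mathcal U$, with $a$ risky and $\mathcal U\subseteq\mathcal D$, and give such a set the weight $q_a2^{-d}$. A risky action $a$ is available with probability at most $q_a/H\le p_a$, so the rates are respected. The signalled version has memory $M$. When $M=1$, the direct version is independent.

Since $M/2\le2^d\le M$, Lemma B.1 gives the lower bound

$$c\,H^2SM\sum_{a\text{ risky}}\min\{w_a,\sqrt{w_a}\}.$$

All actions of rate $1$ have $q_a=\tau$. The sum omits $d+2$ of them and includes at least $d+1$. It is therefore at least one third of the sum over all actions. $\square$

*Proof of Theorem 4.2(ii).* Let $a_0$ be the only neutral action. At least $2^{A-3}$ subsets of the $A-2$ risky actions have size at least $(A-2)/2\ge A/6$. Choose $M'=\min\{M,2^{A-3}\}\ge M/8$ of them, and add $a_0$ to each to form $\mathcal F$. Take $\alpha_{\mathcal B}=1/M'$ and let $\phi$ be injective on $\mathcal F$. For the signalled version, Lemma B.1 gives $c\min\{T,H\sqrt{SAM'T}\}\ge c\,\Psi_{M,p}(T)$. $\square$

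## C. Proof of Theorems 3.2 and 4.1

Theorem 3.2 follows from the case $M=1$ of Theorem 4.1, so we prove the latter.

### C.1. Notation

**Budgets.** Let $\mathcal X^+=\{x:w_x\ge1\}$ and $N=|\mathcal X^+|=HSMA^+$. If $N=0$, then $\Psi_{M,p}=T$ and there is nothing to prove, so assume $N\ge1$. Put

$$\lambda_x=\min\{1,w_x^{-1/2}\},\qquad\Gamma=\sum_xw_x\lambda_x=\Psi_{M,p}/H,\qquad\Lambda=\Gamma/K=\sum_aq_a\lambda_a,$$

where $\lambda_a$ is the common value of $\lambda_x$ over nodes with action $a$. Then $1\le N\le\sum_{x\in\mathcal X^+}\sqrt{w_x}\le\Gamma$.

Call an action, and its nodes, *rare* if $q_a<\tau$. A rare action has $q_a=Hp_a$. Nodes that are not rare have the largest budget, so every node outside $\mathcal X^+$ is rare. Let $\chi(x)=\lambda_x\mathbb 1\{x\text{ is rare}\}$.

**Samples.** Draw in advance, independently, the $K$ first menus and an i.i.d. sequence with law $P_x$ for each node $x$, called its *stack*. The $i$-th visit to $x$ returns the $i$-th menu of its stack. This does not change the law of the interaction. It defines the batches $(x,j)$ for all $x\in\mathcal X^+$ and $0\le j<J:=\lfloor\log_2K\rfloor+1$, whether or not they are ever observed. These batches are independent. Note that $J\le\min\{T,2\log(eT)\}$.

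**Trajectories.** At step $t=(k,h)$, the menu is $\omega_t$, the selected node is $x_t$, and the next menu is $\omega'_t$. Let $n_x$ be the total number of visits to $x$, and define

$$\sigma_x^2=\mathrm{Var}_xV^*,\qquad v_x=n_x\sigma_x^2,\qquad n_0=\sum_{x\notin\mathcal X^+}n_x,\qquad\Delta_k=V_k-V^*,$$

$$e_t=Q_k(x_t)-r(x_t)-P_{x_t}V_k,\qquad\mathcal E=\sum_t(e_t)_+ .$$

The normalized regret is $\mathcal R=R_{PS}/H=\sum_kP_0(V^*-V^{\pi_k})$.

**Remainders.** We write $X\preceq Y$ if

$$X\le c\,(Y+NJL)+\Xi\quad\text{for some }\Xi\ge0\text{ with }\mathbb E\,\Xi\le c\,\delta\,(\Gamma+NJL).$$

Such relations can be added and multiplied by universal constants. Our goal is $\mathcal R\preceq\sqrt\ell\,\Gamma$.

### C.2. Concentration Inequalities

The symbols $\zeta,\zeta'$ denote nonnegative random variables with tails $\Pr(\zeta>u)\le e^{-u}$. They may change between occurrences. If $\mathbb Ee^X\le1$, then $X_+$ is such a variable. We have $\mathbb E\zeta\le1$ and $\mathbb E(\zeta-\ell)_+\le\delta$, so $\zeta\preceq0$.

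**Lemma C.1.**

*(a) Let $\Sigma$ be a sum of independent centered variables in $[-1,1]$, with variance at most $z$. If $1\le u\le z$, then $\mathbb E(\Sigma-2\sqrt{zu})_+\le\sqrt z\,e^{-u}$.*

*(b) Martingale differences $\xi_t\in[-1,1]$ satisfy $\sum_t\xi_t\le\frac18\sum_t\mathbb E[\xi_t^2|\text{past}]+8\zeta$.*

*(c) Adapted variables $X_t\in[0,1]$ with conditional means $\bar X_t$ satisfy $\sum_tX_t\le2\sum_t\bar X_t+\zeta$ and $\sum_t\bar X_t\le2\sum_tX_t+2\zeta'$.*

*Proof.* Recall that $e^y\le1+y+y^2$ for $|y|\le1$. For (a), take $\eta=\sqrt{u/z}$, and use $y_+\le e^{\eta y}/\eta$ and $\mathbb Ee^{\eta\Sigma}\le e^{\eta^2z}$. For (b), the exponential of $\sum_t(\xi_t/8-\mathbb E[\xi_t^2|\text{past}]/64)$ has mean at most one. For (c), the same holds for $\sum_t(X_t-2\bar X_t)$ and $\sum_t(\bar X_t/2-X_t)$, because $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. $\square$

We also use that, for $v,w>0$,

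$$\sum_{j\ge0}\frac{\sqrt{2^jv}}{2^jv+w}\le\frac{2}{(1-2^{-1/2})\sqrt w}\le\frac7{\sqrt w}. \tag{3}$$

This follows by splitting the sum at $2^jv=w$ and bounding each part by a geometric series.

### C.3. Technical Lemmas

**Lemma C.2** (Bonus). *The function $\psi_x$ is nondecreasing, and $\psi_x(4z)\le2\psi_x(z)$. For $z\ge\kappa$, we have $\psi_x'(z)\le\psi_x(z)/z\le2^{-8}$. If $0\le f\le g\le1$, then $\mathcal T_\beta f\le\mathcal T_\beta g$.*

*Proof.* The function $z\log(1+w_x/z)$ is concave. So $\psi_x$ is concave and nonnegative on $(0,\infty)$, which gives $0\le\psi_x'(z)\le\psi_x(z)/z$. The logarithm decreases in $z$, which gives $\psi_x(4z)\le2\psi_x(z)$. Since $w_x\le T$, we have $\ell+\log(1+w_x/z)\le2L$ for $z\ge1$. Hence $\psi_x(z)/z\le\sqrt{2L/\kappa}=2^{-8}$ for $z\ge\kappa$.

Finally, view $\mathcal T_\beta f$ as a function of the $m$ sample values in $[0,1]^m$. Its $i$-th partial derivative is

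$$\frac1m\Big(1+8\,\psi_x'\big(\widehat Z_\beta(f)+\kappa\big)\big(f(\omega_i)-\widehat P_\beta f\big)\Big)\ge0.\qquad\square$$

**Lemma C.3** (Total Variance). *Let $U_k$ be a $[0,1]$-valued function of menus, determined before episode $k$. For any algorithm,*

$$\sum_t\mathrm{Var}_{x_t}U_k\le2\sum_k\big(U_k(\emptyset)^2-U_k(\omega_{k,1})^2\big)+4\sum_t\big(U_k(\omega_t)-P_{x_t}U_k\big)_++16\zeta.$$

*In particular, $\sum_t\sigma_{x_t}^2\le2K+16\zeta$.*

*Proof.* With $\xi_t=P_{x_t}(U_k^2)-U_k(\omega_t')^2$, we have

$$\mathrm{Var}_{x_t}U_k=\xi_t+\big(U_k(\omega_t')^2-U_k(\omega_t)^2\big)+\big(U_k(\omega_t)^2-(P_{x_t}U_k)^2\big).$$

The second term telescopes within each episode. The third is at most $2(U_k(\omega_t)-P_{x_t}U_k)_+$. Squaring is $2$-Lipschitz on $[0,1]$, so $\xi_t$ has conditional variance at most $4\mathrm{Var}_{x_t}U_k$. Apply Lemma C.1(b) and rearrange. For the last claim, take $U_k=1-V^*$ and note that $V^*(\omega_t)\ge Q^*(x_t)\ge P_{x_t}V^*$. $\square$

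**Lemma C.4** (Availability Budget). *For any algorithm, the following hold.*

*(a) If $x$ is not rare, then $\lambda_x\le\Lambda$.*

*(b) Given the history before $\omega_t$ is drawn, the mean of $\chi(x_t)$ is at most $\Lambda/H$.*

*(c) For fixed $\theta\ge1$,*

$$\Phi_\theta:=n_0+\sum_{x\in\mathcal X^+}\min\{1,\theta\lambda_x\}\,v_x\le4\theta\Gamma+16\zeta+\zeta'.$$

*In particular, $\mathbb E\Phi_1\le21\Gamma$.*

*Proof.* (a) Such a node has the smallest $\lambda_x$, and $\Lambda$ is a weighted average of the $\lambda_a$.

(b) An action must be available to be played, so the mean is at most

$$\sum_{a\text{ rare}}p_a\lambda_a=\frac1H\sum_{a\text{ rare}}q_a\lambda_a\le\frac\Lambda H.$$

(c) Nodes outside $\mathcal X^+$ have $\chi=1$. By (a) and $\sigma_x^2\le1$,

$$\Phi_\theta\le\min\{1,\theta\Lambda\}\sum_t\sigma_{x_t}^2+\sum_t\min\{1,\theta\chi(x_t)\}.$$

Lemma C.3 bounds the first term by $2\theta\Gamma+16\zeta$. Part (b) and Lemma C.1(c) bound the second by $2\theta\Gamma+\zeta'$. $\square$

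**Lemma C.5** (One-step Shortfall). *For $x\in\mathcal X^+$ and a fixed $[0,1]$-valued function $f$,*

$$\mathbb E\max_{j<J}\big(P_xf-\mathcal T_{(x,j)}f\big)_+\le7\delta\lambda_x\mathrm{Var}_xf+\delta/T.$$

*Proof.* Fix $\beta=(x,j)$. Let $m=2^j$, $z=m\mathrm{Var}_xf$ and $\Sigma=m(P_xf-\widehat P_\beta f)$.

Suppose $z\le\kappa$. The shortfall $(P_xf-\mathcal T_\beta f)_+$ is at most $(\Sigma-\kappa)_+$. By Lemma C.1(a) with parameters $(\kappa,\kappa/4)$, its mean is at most $\sqrt\kappa e^{-\kappa/4}\le e^{-\kappa/16}$.

Suppose $z>\kappa$. Then $m$ is even, and

$$\widehat Z_\beta(f)\ge\sum_{i=1}^{m/2}\tfrac12\big(f(\omega_{2i-1})-f(\omega_{2i})\big)^2 .$$

The right side is a sum of independent variables in $[0,1]$ with total mean $z/2$. By the multiplicative Chernoff bound, $\widehat Z_\beta(f)\ge z/4$ except with probability $e^{-z/16}\le e^{-\kappa/16}$. On the exceptional event the shortfall is at most $1$. Otherwise, Lemma C.2 gives

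$$4\psi_x(\widehat Z_\beta(f)+\kappa)\ge2\psi_x(z)=2\sqrt{zu},\qquad u=\ell+\log(1+w_x/z)\in[1,z].$$

By Lemma C.1(a), the mean shortfall is at most

$$\frac{\sqrt z\,e^{-u}}m+e^{-\kappa/16}\le\delta\,\mathrm{Var}_xf\,\frac{\sqrt z}{z+w_x}+e^{-\kappa/16}.$$

Sum over $j$, using (3) and $Je^{-\kappa/16}\le\delta/T$. $\square$

**Lemma C.6** (Approximate Optimism). *There is a function $\underline V$, determined by the stacks, such that $0\le\underline V\le\min\{V^*,V_1,\dots,V_K\}$ and $D:=P_0(V^*-\underline V)$ satisfies $\mathbb E[KD]\le30\delta\Gamma$.*

*Proof.* Set $\underline V(\emptyset)=0$. Going backward in the stage, define

$$\underline Q(x)=r(x)+P_x\underline V-Y_x,\qquad\underline V(\omega)=\max_{x\in\omega}\underline Q(x),$$

where $Y_x=\max_{j<J}(P_x\underline V-\mathcal T_{(x,j)}\underline V)_+$ for $x\in\mathcal X^+$, and $Y_x=0$ otherwise.

By induction, $0\le\underline Q\le Q^*\le1$. Also $\underline Q(x)\le r(x)+\mathcal T_\beta\underline V$ for every batch $\beta$ of $x$. Induction and the monotonicity in Lemma C.2 then give $\underline Q\le Q_k$ for all $k$.

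Hold the stacks fixed and run a fresh episode $(\omega_h,x_h)_h$ that is greedy for $Q^*$. Let $\mathbb E^*$ denote expectation over this episode, and put $G=\mathbb E^*\sum_hY_{x_h}\in[0,H]$. Along the episode,

$$V^*(\omega_h)=r(x_h)+P_{x_h}V^*,\qquad\underline V(\omega_h)\ge r(x_h)+P_{x_h}\underline V-Y_{x_h}.$$

Subtracting and telescoping gives $D\le G$. For $U=1-\underline V$, the second relation gives $U(\omega_h)^2-(P_{x_h}U)^2\le2Y_{x_h}$. Therefore

$$\mathbb E^*\sum_h\mathrm{Var}_{x_h}\underline V=\mathbb E^*\sum_h\big(U(\omega_{h+1})^2-(P_{x_h}U)^2\big)\le1+2G.$$

By Lemma C.4(a), $\lambda_x\mathrm{Var}_x\underline V\le\Lambda\mathrm{Var}_x\underline V+\chi(x)$. With Lemma C.4(b), this yields

$$\mathbb E^*\sum_h\lambda_{x_h}\mathrm{Var}_{x_h}\underline V\le2\Lambda(1+G).$$

On menus of stage $h+1$, the function $\underline V$ depends only on the stacks of stages after $h$. Conditionally on those stacks, Lemma C.5 applies to every node of $\mathcal X^+$ at stage $h$. The law of the fresh episode does not depend on the stacks, so

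$$\mathbb EG\le14\,\delta\Lambda\,(1+\mathbb EG)+\delta/K.$$

If $\delta\Lambda\le1/28$, this gives $K\,\mathbb EG\le28\delta\Gamma+2\delta\le30\delta\Gamma$. Otherwise $KD\le K\le28\delta\Gamma$ directly. $\square$

**Lemma C.7** (Regret Decomposition). *Let $D'=\sum_k(V^*-\underline V)(\omega_{k,1})$. Then $KD\preceq0$, $D'\preceq0$, and*

$$\mathcal R\le KD+4\mathcal E+4\zeta,\qquad W:=\sum_t\mathrm{Var}_{x_t}\Delta_k\le4D'+8\mathcal E+64\zeta'.$$

*Proof.* The first menus are independent of the stacks, so $\mathbb ED'=\mathbb E[KD]\le30\delta\Gamma$. Both variables are nonnegative, which proves the first two claims.

Condition on the history before episode $k$, and let $g=V_k-V^{\pi_k}\le1$. Then $g(\omega_t)=e_t+P_{x_t}g$ and $g(\emptyset)=0$. Put $X_k=\min\{1,\sum_h(e_{k,h})_+\}$. Let $h^*$ be the first stage $h$ with $\sum_{i\le h}(e_{k,i})_+>1$, or $H+1$ if there is none. Since $e_{k,h}$ is determined by $\omega_{k,h}$, this is a stopping time for the menus. Optional stopping gives

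$$P_0g=\mathbb E\Big[\sum_{h<h^*}e_{k,h}+g(\omega_{k,h^*})\,\Big|\,\text{past}\Big]\le2\,\mathbb E[X_k|\text{past}],$$

because each of the two terms is at most $X_k$. Now use $P_0(V^*-V_k)\le D$, sum over $k$, and apply Lemma C.1(c) with $\sum_kX_k\le\mathcal E$. This bounds $\mathcal R$.

To bound $W$, apply Lemma C.3 to $U_k=(1+\Delta_k)/2$. Greedy selection gives

$$\Delta_k(\omega_t)\le Q_k(x_t)-Q^*(x_t)=e_t+P_{x_t}\Delta_k.$$

Moreover,

$$U_k(\emptyset)^2-U_k(\omega_{k,1})^2\le-\tfrac12\Delta_k(\omega_{k,1})\le\tfrac12(V^*-\underline V)(\omega_{k,1}).$$

Hence $W/4\le D'+2\mathcal E+16\zeta'$. $\square$

For a batch $\beta=(x,j)$ with menus $\omega_1,\dots,\omega_m$, define

$$\Sigma_\beta(f)=\sum_i\big(f(\omega_i)-P_xf\big),\qquad Z_\beta(f)=\sum_i\big(f(\omega_i)-P_xf\big)^2,$$

$$I_\beta(f)=\Big(\Sigma_\beta(f)+\tfrac1{32}Z_\beta(f)-\tfrac m{16}\mathrm{Var}_xf\Big)_+.$$

**Lemma C.8** (Sample Reuse). *We have $\sum_\beta\max_kI_\beta(\Delta_k)\le128NJL+64\zeta$.*

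*Proof.* Fix a $[-1,1]$-valued function $f$. For $\omega\sim P_x$, let $\xi=f(\omega)-P_xf$ and $X=\xi+\xi^2/32$. Then $|X|\le3$, $\mathbb EX=\mathrm{Var}_xf/32$ and $\mathbb EX^2\le2\mathrm{Var}_xf$. With $\eta=1/64$, it follows that $\mathbb Ee^{\eta X}\le\exp(\eta\mathrm{Var}_xf/16)$. Hence, for fixed $[-1,1]$-valued $f_1,\dots,f_K$,

$$\mathbb E\exp\big(\eta\max_kI_\beta(f_k)\big)\le K+1. \tag{4}$$

A *schedule* $\varrho$ assigns to each batch a completion episode in $[\![K]\!]\cup\{\infty\}$. There are $(K+1)^{NJ}$ schedules. For a deterministic $\varrho$, compute $V_k^\varrho$ from the stacks by step 2 of Algorithm 1. At each node, use as the active batch the one of largest index with $\varrho(\beta)<k$, if there is any.

On menus of stage $h+1$, these functions depend only on the stacks of stages after $h$. Conditionally on those stacks, the batches of stage $h$ are independent and (4) applies to each of them. Integrating out the stacks of stages $1,2,\dots,H$, in this order, gives

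$$\mathbb E\exp\Big(\eta\sum_\beta\max_kI_\beta(V_k^\varrho-V^*)\Big)\le(K+1)^{NJ}.$$

For the realized schedule, $V_k^\varrho=V_k$ for all $k$. Summing over all schedules therefore gives

$$\mathbb E\exp\Big(\eta\sum_\beta\max_kI_\beta(\Delta_k)\Big)\le(K+1)^{2NJ}\le e^{2NJL},$$

which implies the claim. $\square$

**Lemma C.9** (Sum of Residuals). *We have $\mathcal E\preceq n_0+\sum_{x\in\mathcal X^+}\sqrt{\ell v_x}$.*

*Proof.* **Step 1: one residual.** Suppose that $x_t=x$ has an active batch $\beta$ of size $m$. Then

$$me_t\le\Sigma_\beta(V^*)+\Sigma_\beta(\Delta_k)+4\psi_x\big(\widehat Z_\beta(V_k)+\kappa\big)+\kappa.$$

Put $z_\beta=m\sigma_x^2+\kappa$ and $u_\beta=\ell+\log(1+z_\beta/w_x)$. Since $w_x\ge1$ and $z_\beta\ge\kappa$, we have $1\le u_\beta\le z_\beta$.

By Lemma C.2, $\psi_x(y)\le2\psi_x(z_\beta)+2^{-8}(y-4z_\beta)_+$ for all $y>0$. Also $\widehat Z_\beta(V_k)\le Z_\beta(V_k)\le2Z_\beta(V^*)+2Z_\beta(\Delta_k)$. Together these give

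$$4\psi_x\big(\widehat Z_\beta(V_k)+\kappa\big)\le8\psi_x(z_\beta)+\tfrac1{32}\big(Z_\beta(V^*)-2m\sigma_x^2-\kappa\big)_++\tfrac1{32}Z_\beta(\Delta_k).$$

Consequently,

$$m(e_t)_+\le F_\beta+O_\beta+I_\beta(\Delta_k)+\tfrac m{16}\mathrm{Var}_x\Delta_k,$$

where

$$F_\beta=2\sqrt{z_\beta u_\beta}+8\psi_x(z_\beta)+\kappa,$$

$$O_\beta=\big(\Sigma_\beta(V^*)-2\sqrt{z_\beta u_\beta}\big)_++\big(Z_\beta(V^*)-2m\sigma_x^2-\kappa\big)_+.$$

**Step 2: summation.** A node is visited at most once per episode. So a batch of size $m$ is active during at most $2m$ visits, and only if $m\le n_x$. At most $N+n_0$ steps have no active batch, and each of them has $e_t\le1$. Thus

$$\mathcal E\le N+n_0+2\sum_{x\in\mathcal X^+}\sum_{j:\,2^j\le n_x}F_{(x,j)}+2\sum_\beta O_\beta+2\sum_\beta\max_kI_\beta(\Delta_k)+\frac W{16}.$$

By Lemma C.7, $W/16\le\mathcal E/2+D'/4+4\zeta'$. Rearranging and using Lemma C.8, we obtain

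$$\mathcal E\preceq n_0+\sum_{x\in\mathcal X^+}\sum_{j:\,2^j\le n_x}F_{(x,j)}+\sum_\beta O_\beta. \tag{5}$$

Call a batch *small* if $m\sigma_x^2\le\kappa$. Small batches have $z_\beta\le2\kappa$. All others have $m\sigma_x^2\le z_\beta\le2m\sigma_x^2$.

**Step 3: the terms $O_\beta$.** The variable $Z_\beta(V^*)$ is a sum of independent terms in $[0,1]$ with total mean $m\sigma_x^2$. Hence $\mathbb Ee^{Z_\beta(V^*)}\le e^{2m\sigma_x^2}$, and the second part of $O_\beta$ has mean at most $e^{-\kappa}\le\delta$. With Lemma C.1(a) for the first part,

$$\mathbb EO_\beta\le\delta\,\frac{w_x\sqrt{z_\beta}}{w_x+z_\beta}+\delta.$$

The fraction is at most $\sqrt{2\kappa}$ for a small batch. By (3), its sum over the other batches of $x$ is at most $7\sqrt{2w_x}$. Therefore $\mathbb E\sum_\beta O_\beta\le c\delta(\Gamma+NJL)$, and $\sum_\beta O_\beta\preceq0$.

**Step 4: the terms $F_\beta$.** A small batch has $F_\beta\le c\kappa$. For all $y\ge0$,

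$$\log(1+y)\le4\ell+\log(1+\delta^4y)\le4\ell+\min\{\delta^4y,\ \delta^2\sqrt y\}.$$

Use the first entry of the minimum for $u_\beta$, and the second for $\psi_x$. For a batch that is not small, with $z=m\sigma_x^2$, we get

$$F_\beta\le\kappa+c\Big(\sqrt{\ell z}+\delta\,(zw_x)^{1/4}+\delta\lambda_xz\Big).$$

Each term in parentheses is a constant times a positive power of $z$. Its sum over $2^j\le n_x$ is therefore at most $c$ times its value at $z=v_x$. Since $(v_xw_x)^{1/4}\le\sqrt{w_x}+\lambda_xv_x$,

$$\sum_{x\in\mathcal X^+}\sum_{j:\,2^j\le n_x}F_{(x,j)}\le c\Big(NJL+\sum_{x\in\mathcal X^+}\sqrt{\ell v_x}+\delta\,(\Gamma+\Phi_1)\Big).$$

By Lemma C.4(c), $\delta(\Gamma+\Phi_1)\preceq0$. Substituting Steps 3 and 4 into (5) proves the lemma. $\square$

### C.4. Conclusion of the Proofs

*Proof of Theorem 4.1.* Lemmas C.7 and C.9 give

$$\mathcal R\preceq n_0+\sum_{x\in\mathcal X^+}\sqrt{\ell v_x}. \tag{6}$$

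For $x\in\mathcal X^+$, let $\eta_x=\min\{1,\sqrt\ell\lambda_x\}$. Then

$$\sqrt{\ell v_x}\le\ell/\eta_x+\eta_xv_x\le\ell+\sqrt{\ell w_x}+\eta_xv_x.$$

So the right side of (6) is at most $N\ell+\sqrt\ell\,\Gamma+\Phi_{\sqrt\ell}$. By Lemma C.4(c), $\mathcal R\preceq\sqrt\ell\,\Gamma$. That is,

$$\mathcal R\le c\big(\sqrt\ell\,\Gamma+NJL\big)+\Xi,\qquad\Xi\ge0,\qquad\mathbb E\,\Xi\le c\,\delta\,(\Gamma+NJL).$$

Taking expectations gives the bound in expectation. Markov's inequality for $\Xi$ gives the bound with probability $1-\delta$. It remains to multiply by $H$, using $H\Gamma=\Psi_{M,p}(T)$, $HN=H^2SMA^+$ and $J\le2\log(eT)$. $\square$

*Proof of Corollary 3.3.* If $K<HSA$, the regret is at most $T<H^2SA$. Otherwise, for the input rates, all nodes lie in $\mathcal X^+$. Thus $n_0=0$, $N=HSA$, $\delta\Gamma\le\sqrt{HSK}$ and $L\le2\log(eT)$. Taking expectations in (6) gives

$$\mathbb E\mathcal R\le c\Big(\sqrt{\log(eA)}\;\mathbb E\sum_x\sqrt{v_x}+\sqrt{HSK}+HSA\log^2(eT)\Big).$$

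Mark with a bar the quantities computed from the true rates $p$. Since $\bar\tau\ge1/A$, some node has $\bar w_x\ge1$. Lemma C.4 holds for any algorithm, so it applies to the barred quantities.

If $\bar w_x\ge1$, use $\sqrt{v_x}\le\sqrt{\bar w_x}+\bar\lambda_xv_x$. Otherwise use $\sqrt{v_x}\le n_x$. This gives

$$\mathbb E\sum_x\sqrt{v_x}\le\bar\Gamma+\mathbb E\bar\Phi_1\le22\bar\Gamma.$$

Finally, $\bar\Gamma\ge K\min_x\bar\lambda_x=\sqrt{HSK/\bar\tau}\ge\sqrt{HSK}$. Multiplying by $H$ and using $H\bar\Gamma=\Psi_{1,p}(T)$ completes the proof. $\square$
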